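# Feasible Acts for Qualitative Decision Under Uncertainty without Preference Cycles

Claude

*Autonomous unpublished manuscript*

## Abstract

The probabilistic lifting rule compares two acts by weighing the states in which each does better, and it can produce cycles. We ask how many acts can be feasible if no subjective probability is to produce a cycle among them. With $n$ states, $m\ge3$ strictly ranked consequences and $n\ge 8m$, the maximum is exactly $(m-1)(2^n-1)+1$. Only one set attains it, and on this set the rule coincides with expected utility. We also determine, for fixed $m$ and large $n$, how large a set can be without lying inside the optimal one, and what large sets look like. The condition on $n$ is necessary up to a constant factor. It can be dropped if indifference is also required to be transitive.

## 1 INTRODUCTION

Qualitative decision theory looks for criteria that do not place preference and uncertainty on a common scale. One family of such criteria is formed by the *lifting rules* of Dubois, Fargier and Prade (1997), which prefer an act when it is more likely to do better than to do worse. Fargier and Perny (1999) characterized these rules by an axiom of qualitative independence. They also showed that transitivity of strict preference forces a hierarchy of predominant events. Dubois, Fargier and Perny (2003) developed this analysis further.

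These results assume that every mapping from states to consequences is an act. In their conclusion, Fargier and Perny consider imposing transitivity on *feasible* acts only. They point out that the difficulty returns once all combinations of three consequences on three states are feasible. This leaves a natural question: *how rich can a decision problem be before cycles appear?* Feasibility belongs to the problem, whereas probability belongs to the Decision Maker (DM). We therefore study the sets of acts that are free of cycles whatever the DM's probability.

The closest earlier work is in social choice, where states play the role of voters. Inada (1964, 1969), Sen (1966) and Sen and Pattanaik (1969) gave conditions on triples of alternatives for the consistency of majority voting. Research on large Condorcet domains fixes the alternatives and counts the admissible orders (see *e.g.* Danilov et al. (2012); Karpov et al. (2023)). Our problem is the transposed one: the voters and the scale are fixed, and we count alternatives. Loh (2015) and Gowers and Long (2021) count tuples too, but for a single rule under which all pairs must be comparable.

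The best bound we can extract from earlier work combines the obstruction of Fargier and Perny with a multivalued Sauer lemma (Karpovsky and Milman (1978); Daniely et al. (2015)). It allows $O(n^2m^62^n)$ acts for $n$ states and $m$ consequences. That obstruction alone cannot remove the factor $n^2$: for $m=3$, it is avoided by the acts that yield the best consequence in at most two states. We obtain the exact maximum, $(m-1)(2^n-1)+1$, and the unique optimal set, whenever $n\ge8m$.

Section 2 presents examples and the candidate set. Section 3 states the axioms and solves the problem for weak orders, for all $n$ and $m$. Section 4 treats the harder case where only strict preference is transitive. Section 5 discusses the scope of the results.

## 2 MOTIVATING EXAMPLES

Let $S$ be a set of $n$ states. We identify indifferent consequences and label them by rank, so that $X=\{1,\dots,m\}$, with $m\ge3$ throughout. An act is a mapping $f\in X^S$, and we write $f_s$ for $f(s)$. Inequalities between acts hold state by state, and $[f\ge g]$ denotes the event $\{s:f_s\ge g_s\}$.

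Given a likelihood relation $\succsim_L$ on events, the lifting rule is
$$f\succsim g\iff[f\ge g]\succsim_L[g\ge f].$$
When $\succsim_L$ comes from a probability $p$, this reads
$$f\succsim_p g\iff D_p(f,g):=\sum_{s\in S}p(s)\operatorname{sgn}(f_s-g_s)\ge0.$$
The strict and symmetric parts are denoted by $\succ_p$ and $\sim_p$.

### 2.1 BETS AND BOXES

**Definition 1 (Box).** A *box* on an event $A$ is a set $Q(a,b)=\prod_{s\in A}\{a_s,b_s\}$ with $a_s<b_s$ for all $s\in A$. We call $a$ and $b$ its lower and upper *corners*. The empty event carries one box, consisting of the empty act.

An act $f$ in a box on $S$ is a bet on the event $[f=b]$. Within the box, $D_p(f,g)=p([f=b])-p([g=b])$, so $\succsim_p$ is a weak order. This is Inada's dichotomous case, and it provides $2^n$ acts. A third consequence in a single state can already create a cycle.

**Example 1.** *Take $f=(3,1,1)$, $g=(2,2,1)$, $h=(1,2,2)$ and $p=(3/7,2/7,2/7)$. Then $D_p(f,g)=D_p(g,h)=D_p(h,f)=1/7$.*

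### 2.2 THE LADDER

Boxes can nevertheless be stacked.

**Definition 2 (Ladder).** The *rungs* are the boxes $\{j,j+1\}^S$ for $1\le j<m$. Their union is the *ladder*
$$\Lambda=\{f\in X^S:\ |f_s-f_t|\le1\text{ for all }s,t\in S\}.$$
Its size is $\lambda(n,m)=(m-1)(2^n-1)+1$.

Recall that a *comparative probability* is a nontrivial weak order on events such that $A\succsim_L\emptyset$, and $A\succsim_LB\iff A\cup C\succsim_LB\cup C$ whenever $C$ is disjoint from $A\cup B$. Fargier and Perny define the qualitative dominance $f\,\Delta^+g$ by requiring $[f\ge x]\succsim_L[g\ge x]$ for all $x\in X$.

**Proposition 1.** *For every comparative probability, the lifting rule coincides with $\Delta^+$ on $\Lambda$ and is a weak order there. For every probability $p$ and every strictly increasing utility $u$, the relation $\succsim_p$ coincides on $\Lambda$ with the expected utility order.*

*Proof.* Within a rung, both relations reduce to $[f>g]\succsim_L[g>f]$. If $f$ lies in a higher rung than $g$, then $f\ge g$, and both relations hold from $f$ to $g$. In the other direction, the lifting rule holds iff $[f>g]\sim_L\emptyset$, and $\Delta^+$ holds iff $[f\ge x>g]\sim_L\emptyset$ for every $x$. These conditions agree, because the events equivalent to $\emptyset$ are closed under subsets and unions. The lifting rule is complete and $\Delta^+$ is transitive, so we have a weak order.

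The difference of expected utilities is
$$\sum_{x=2}^m\big(u(x)-u(x-1)\big)\big(p([f\ge x])-p([g\ge x])\big).$$
As $\Delta^+$ is complete on $\Lambda$, no two terms have opposite signs. The sum is therefore nonnegative iff $f\,\Delta^+g$. ∎

### 2.3 INTRANSITIVE INDIFFERENCE

If we only want to avoid cycles, quite different sets become possible.

**Example 2.** *Let $n=2$. Then $\succ_p$ is Pareto dominance if the states are equiprobable, and is lexicographic or dictatorial otherwise. All $m^2$ acts can be feasible, whereas $\lambda(2,m)=3m-2$.*

**Example 3.** *Consider the nested boxes $\{1,4\}^S\cup\{2,3\}^S$. For an outer act $f$ and any inner act $h$, we have $D_p(f,h)=2p([f=4])-1$. Thus an outer act compares in the same way with all inner acts, and $g\succ_ph\succ_pf$ implies $g\succ_pf$ for outer $f,g$. No triple is cyclic, although only two outer acts belong to the ladder.*

## 3 A FEASIBLE VERSION OF THE TRANSITIVITY AXIOMS

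### 3.1 THE AXIOMS

Let $F\subseteq X^S$ be the set of feasible acts. The following conditions correspond to axioms S1 and A1 of Fargier and Perny.

**Axiom FT.** For every probability $p$ on $S$, $\succsim_p$ is transitive on $F$.

**Axiom FQ.** For every probability $p$ on $S$, $\succ_p$ is transitive on $F$.

We call $F$ *transitive* in the first case and *quasi-transitive* in the second. FT implies FQ. Both properties are preserved by taking subsets and by reversing the scale. They also pass to the set $F|_A$ of restrictions to an event $A$, since $p$ may be concentrated on $A$. For $A=\emptyset$ they hold vacuously.

**Proposition 2.** *The following are equivalent:*

*i) $F$ is quasi-transitive;*

*ii) $\succ_p$ is acyclic on $F$ for every $p$;*

*iii) $\succ_p$ has no cycle of length three in $F$, for every strictly positive $p$.*

*Proof.* Only iii) $\Rightarrow$ i) needs an argument. Suppose $f\succ_pg\succ_ph\succsim_pf$. Some state $s$ has $h_s>f_s$. Otherwise $f=h$ on the support of $p$, which would give $D_p(f,g)=-D_p(g,h)$. Mixing $p$ with a small mass on $s$ makes all three preferences strict. They remain strict after mixing with a sufficiently small uniform mass. ∎

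### 3.2 SETS COMPATIBLE WITH WEAK ORDERS

Fix a state $s$, and write acts as $(x,j)$ with $x\in X^{S\setminus\{s\}}$ and $j\in X$. Put
$$F^j=\{x:\ (x,j)\in F\text{ and }(x,j')\in F\text{ for some }j'>j\}.$$
Counting separately the highest extension of each $x$, we obtain
$$|F|=\big|F|_{S\setminus\{s\}}\big|+\sum_{j=1}^{m-1}|F^j|.\tag{1}$$

**Lemma 1.** *If $F$ is transitive, then $F^j$ takes at most two values in each state. If $F$ is quasi-transitive, then $F^j$ is transitive.*

*Proof.* Suppose that $x,y,z\in F^j$ satisfy $x_t>y_t>z_t$. Choose $f=(x,j)$, $g=(y,j)$ and $h=(z,j')$ in $F$, with $j'>j$. For $p(s)=p(t)=1/2$ we get $f\succ_pg\sim_ph\sim_pf$, so FT fails.

Next suppose that $x\succsim_py\succsim_pz\succ_px$ in $F^j$. Choose $f=(x,j')$, $g=(y,j)$ and $h=(z,j)$ in $F$, with $j'>j$. Let $q$ be $p$ mixed with a small mass on $s$. Then $h\succ_qf\succ_qg\succsim_qh$, so FQ fails. ∎

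**Theorem 1.** *For all $n\ge1$ and $m\ge3$, a transitive set has at most $\lambda(n,m)$ acts. The ladder is the only transitive set of this size.*

*Proof.* Lemma 1 gives $|F^j|\le2^{n-1}$. Since $\lambda(n,m)=\lambda(n-1,m)+(m-1)2^{n-1}$, the bound follows from (1) by induction. Assume now that $|F|=\lambda(n,m)$. The case $n=1$ is trivial.

Let $n=2$. By (1), a nonempty transitive set using $m_1$ and $m_2$ levels in the two states has at most $m_1+2(m_2-1)$ acts. Averaging with the symmetric bound gives at most
$$\tfrac32(m_1+m_2)-2\tag{2}$$
acts. As $|F|=3m-2$, all levels are used in both states.

Let $f,h\in F$ be incomparable for $\le$, and let $p$ be uniform, so that $f\sim_ph$. An act of $F$ that is strictly between them in one state is strictly between them in the other. Otherwise it would be indifferent to exactly one of $f,h$. If such acts existed, they and the remaining acts would form two nonempty sets using disjoint levels in each state. Then (2) would give $|F|\le3m-4$. Hence every incomparable pair has the form $(x,y+1),(x+1,y)$.

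Group the acts by the sum of their coordinates, which ranges from $2$ to $2m$. Each group has at most two acts, and the two extreme groups have at most one. If a group is $\{(x,y+1),(x+1,y)\}$, its neighbours can contain only $(x,y)$ and $(x+1,y+1)$ respectively. To reach $3m-2$ acts, every odd sum must therefore occur twice and every even sum once. Starting from $(1,1)$, this forces $F=\Lambda$.

For $n\ge3$, equality in (1) and induction show that $F|_{S\setminus\{s\}}$ is a ladder for every $s$. Any two states lie in some $S\setminus\{s\}$, so $F\subseteq\Lambda$. ∎

Inserting Theorem 1 and the second part of Lemma 1 in (1), and summing over the states, gives a first bound under FQ.

**Corollary 1.** *Every quasi-transitive set has at most $1+n(m-1)+(m-1)^2(2^n-n-1)$ acts.*

By Example 2, this is exact for $n=2$. Holding the other states constant shows that the order $m^2$ is correct for every fixed $n\ge2$. The next section removes the extra factor $m-1$ when states are numerous.

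## 4 QUASI-TRANSITIVITY ON FEASIBLE ACTS

We bound the number of acts by the number of boxes in the restrictions of $F$. We then show that a large event carries at most $m-1$ boxes.

### 4.1 BOXES IN A QUASI-TRANSITIVE SET

Let $\beta_F(A)$ be the number of boxes on $A$ contained in $F|_A$. The first lemma is the standard counting argument behind the Sauer-type bounds of Pajor (1985) and Natarajan (1989).

**Lemma 2.** *Every $F\subseteq X^S$ satisfies $|F|\le\sum_{A\subseteq S}\beta_F(A)$.*

*Proof.* The case $n=0$ is clear. Fix $s$ and, for $i<j$, let $F^{ij}=\{x:(x,i),(x,j)\in F\}$. Since $k\le1+\binom k2$ for all $k$,
$$|F|\le\big|F|_{S\setminus\{s\}}\big|+\sum_{i<j}|F^{ij}|.$$
Apply induction to each term. The first term contributes boxes on events that omit $s$. A box on $A$ for $F^{ij}$, multiplied by $\{i,j\}$, is a box on $A\cup\{s\}$ for $F$. All these boxes are distinct. ∎

**Lemma 3.** *Let a quasi-transitive set contain a box $Q(a,b)$ and an act $f$. For distinct states $r,s,t$, each of the following patterns is impossible:*

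*(P1) $f_r>b_r$, $\ f_s\le a_s$, $\ a_t\le f_t\le b_t$;*

*(P2) $f_r<a_r$, $\ f_s\ge b_s$, $\ a_t\le f_t\le b_t$;*

*(P3) $a_r<f_r<b_r$, $\ f_s\le a_s$, $\ f_t>a_t$.*

*Proof.* Choose $g,h$ in the box as in the table. Each entry gives the values of $(g,h)$, followed by a componentwise lower bound for the vector $(\operatorname{sgn}(f-g),\operatorname{sgn}(g-h),\operatorname{sgn}(h-f))$ in that state.

| Case | State $r$ | State $s$ | State $t$ | Weights |
|---|---|---|---|---|
| P1, $f_t<b_t$ | $(b,a)$: $(1,1,-1)$ | $(b,b)$: $(-1,0,1)$ | $(a,b)$: $(0,-1,1)$ | $3,2,2$ |
| P1, $f_t=b_t$ | $(b,a)$: $(1,1,-1)$ | $(b,b)$: $(-1,0,1)$ | $(a,b)$: $(1,-1,0)$ | $3,4,2$ |
| P3 | $(a,b)$: $(1,-1,1)$ | $(b,a)$: $(-1,1,0)$ | $(a,a)$: $(1,0,-1)$ | $3,4,2$ |

In each row the weighted sum is $(1,1,1)$. Normalizing the weights gives $f\succ_pg\succ_ph\succ_pf$. Pattern P2 is P1 on the reversed scale. ∎

Consider two boxes $Q(a,b)$ and $Q(a',b')$ in a quasi-transitive set. Applying P1 and P2 to an act of one box against the other box gives:

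**(R)** If $a=a'$ in two states, then $b=b'$ in every other state. If $b=b'$ in two states, then $a=a'$ in every other state.

A box is thus determined by its factors in two given states. For every quasi-transitive $F$ and every event $A$, it follows that
$$\beta_F(A)\le\binom m2^2.\tag{3}$$

**Lemma 4.** *Let $Q(a,b)$ and $Q(a',b')$ be distinct boxes in a quasi-transitive set on at least five states. If $|a_t-a'_t|\le1$, then either $a<a'$ in all states other than $t$, or $a>a'$ in all those states.*

*Proof.* By symmetry assume $a_t\le a'_t$, so that $a_t\le a'_t\le b_t$. Suppose the conclusion fails.

We first show that $a_s=a'_s$ for some $s\ne t$. Otherwise there are $r,s\neq t$ with $a'_r>a_r$ and $a'_s<a_s$. We test acts of the second box against the first, listing their values at $(r,s,t)$. If $a'_r<b_r$, the values $(a'_r,a'_s,b'_t)$ realize P3. If $a'_r\ge b_r$, the values $(b'_r,a'_s,a'_t)$ realize P1.

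Fix $s\ne t$ with $a_s=a'_s$, and let $r\notin\{s,t\}$. If $b'_r>b_r$, then $(b'_r,a'_s,a'_t)$ again realizes P1. If $b_r>b'_r$, then $(b_r,a_s,a_t)$ realizes P1 against the second box, with $s$ and $t$ exchanged.

Hence $b=b'$ outside $\{s,t\}$, that is, in at least three states. By (R), $a=a'$ everywhere, and then $b=b'$ everywhere. This is a contradiction. ∎

Lemma 4 allows two boxes to share their levels in one state, which saves room on the scale. The key step is that such sharing makes corners incomparable, and incomparable corners waste more room in a typical state than they save.

**Lemma 5.** *If $F$ is quasi-transitive and $|A|\ge2m$, then $\beta_F(A)\le m-1$. Equality implies that $F|_A$ is the ladder on $A$.*

*Proof.* Put $k=|A|$. Take $N$ boxes in $F|_A$, where $1\le N\le m$. By Lemma 4, their lower corners form a set $Y$ of $N$ distinct points of $\{1,\dots,m-1\}^A$. Order $Y$ by strict inequality in all states, and let $w$ be the largest size of an antichain.

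Call $y\in Y$ *exceptional at $t$* if some $x^t\in Y$ satisfies $x^t_t\le y_t$, and $x^t_s>y_s$ for all $s\ne t$. Suppose $y$ is exceptional at two states $t\neq t'$. Then $x^t_t<x^{t'}_t$ and $x^{t'}_{t'}<x^t_{t'}$. So $y$ and its witnesses are distinct and form an antichain, and $y$ is exceptional at no more than $w-1$ states. By averaging, there is a state $t$ at which at most $N(w-1)/k$ points are exceptional.

List $Y$ by increasing value at $t$. By Lemma 4, tied points are ordered in the same way by all the other states; list them in decreasing order. By the same lemma, each pair of consecutive points $x,y$ is of one of three kinds:

- a *jump*, where $y_t\ge x_t+2$;
- a *step*, where $y_t=x_t+1$ and $y>x$ in all states;
- a *drop*, where $y_t-x_t\in\{0,1\}$ and $y<x$ in all other states.

Let there be $e$ jumps and $d$ drops. The second point of a drop is exceptional at $t$, so $d\le N(w-1)/k$. Cutting the list at jumps and drops leaves $e+d+1$ chains, so $e+d\ge w-1$. The total rise at $t$ is at most $m-2$ and at least $(N-1-e-d)+2e$. Therefore
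$$m-1-N\ \ge\ e-d\ \ge\ w-1-2d\ \ge\ (w-1)\Big(1-\frac{2N}{k}\Big).\tag{4}$$
As $k\ge2m$, this excludes $N=m$.

If $N=m-1$, then (4) forces $w=1$. The lower corners form a chain, so they are the constant acts $1,\dots,m-1$. Reversing the scale shows that the upper corners are the constant acts $2,\dots,m$. Each upper corner exceeds its lower corner, so the boxes are the rungs.

Finally, suppose that $f\in F|_A$ lies outside the ladder. Choose distinct states with $f_s\le f_t\le f_r$ and $f_r\ge f_s+2$. If $f_t<f_r$, then $f$ realizes P1 against the rung with lower level $\min(f_t,f_r-2)$. If $f_t=f_r$, it realizes P2, with $r$ and $s$ exchanged, against the rung with upper level $f_r$. ∎

### 4.2 THE LARGEST SETS

Define
$$\varepsilon(n,m)=\binom m2^2\,2^{-n}\sum_{i<2m}\binom ni .$$
For fixed $m$, this tends to zero exponentially in $n$.

**Theorem 2.** *If $F$ is quasi-transitive and $F\not\subseteq\Lambda$, then*
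$$|F|\le\Big(m-\tfrac32+\varepsilon(n,m)+2^{-n/2}\Big)2^n.$$
*For every $n\ge2$, there is such a set with $\lambda(n,m)-2^{n-1}+1$ acts. Hence, for fixed $m$, the constant $m-\frac32$ is optimal.*

*Proof.* Join two states $r,s$ by an edge if $|f_r-f_s|\ge2$ for some $f\in F$. There is at least one edge. Let $A$ be a uniformly random event. We shall define a loss $\ell(A)\in\{0,1,2\}$ such that
$$\mathbb E\,\ell(A)\ge\tfrac12-2^{-n/2},\qquad \beta_F(A)\le m-1-\ell(A)\ \text{ whenever }|A|\ge2m.$$
Since $m-1-\ell(A)\ge0$ for all $A$, the bound then follows from Lemma 2, using (3) for the events with $|A|<2m$.

*Case 1: there are $v\ge n/2$ non-isolated states.* Let $\ell(A)=1$ if $A$ contains an edge, and $\ell(A)=0$ otherwise. Lemma 5 gives the inequality for $\beta_F(A)$.

A minimal set of edges covering the $v$ states is a union of disjoint stars. A star on $v_i\ge2$ states has no edge inside $A$ with probability $\frac12+2^{-v_i}$. Moreover, $(\frac12+x)(\frac12+y)\le\frac12+xy$ for $0\le x,y\le\frac14$. So $A$ contains no edge with probability at most $\frac12+2^{-v}$.

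*Case 2: more than $n/2$ states are isolated.* Fix $f\in F$ and $r,s$ with $f_r\ge f_s+2$. Let $\ell(A)=2$ if $A$ contains $r$, $s$ and some isolated state $t$, and $\ell(A)=0$ otherwise. Its expectation is at least $\frac12(1-2^{-n/2})$.

For such an $A$, let $Q(a,b)\subseteq F|_A$. Since $t$ is isolated, every other $q\in A$ satisfies $b_q-a_t\le1$ and $b_t-a_q\le1$. This forces $a_q=a_t$ and $b_q=b_t=a_t+1$, so the box is a rung. Isolation of $t$ also gives $(f_s,f_t,f_r)=(j-1,j,j+1)$ for some $j$. Patterns P1 and P2 exclude the two rungs that use level $j$. Hence $\beta_F(A)\le m-3$.

*Sharpness.* Fix a state $s$, and remove from $\Lambda$ the $2^{n-1}$ acts with value $m$ at $s$. Add the act $f$ equal to $m-2$ at $s$ and to $m$ elsewhere. By Proposition 1, a cyclic triple must have the form $f\succ_pg\succ_ph\succ_pf$. The last preference requires $h_s=m-1$.

If $h$ is in the top rung, then so is $g$, since otherwise $g\le h$. The three acts then lie in a box, which is impossible. If $h$ is not in the top rung, then $h<f$ outside $s$, so $p(s)>1/2$. But then $f\succ_pg\succ_ph$ requires $f_s\ge g_s\ge h_s$, which is false. Proposition 2 concludes. ∎

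We can now answer the initial question.

**Theorem 3.** *If $n\ge8m$, every quasi-transitive set has at most $(m-1)(2^n-1)+1$ acts, with equality only for the ladder. For each $\delta>0$, the same holds when $n\ge(4+\delta)m$ and $m$ is sufficiently large.*

*Proof.* We have $\lambda(n,m)=(m-1)2^n-(m-2)$. Also $2^{-n/2}+m2^{-n}<1/4$ for $n\ge4m$. By Theorem 2, it suffices to show that $\varepsilon(n,m)\le1/4$.

For a binomial variable $B$ with parameters $(n,1/2)$ and for $x\ge0$, the inequality of Hoeffding (1963) states that $\Pr(B\le n/2-x)\le e^{-2x^2/n}$. Thus, for $n\ge4m$,
$$\varepsilon(n,m)\le\binom m2^2\exp\Big(-\frac{(n-4m+2)^2}{2n}\Big).$$
For $n\ge(4+\delta)m$, this tends to zero uniformly as $m$ grows. For $n\ge8m$, the fraction is at least $(n/2+2)^2/(2n)\ge m+1$. The sequence $\binom m2^2e^{-m-1}$ is largest at $m=5$, where it equals $100e^{-6}<1/4$. ∎

When $n\ge8m$, tolerating intransitive indifference therefore does not raise the maximum by a single act. By Proposition 1, a DM who faces the largest possible problem behaves exactly as an expected utility maximizer.

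### 4.3 THE SHAPE OF LARGE SETS

Example 3 shows that a large quasi-transitive set need not resemble the ladder. It must, however, consist mostly of a few families of bets.

**Theorem 4.** *For each $m$ there are constants $C$ and $c<2$ with the following property. For every $n$ and every quasi-transitive $F\subseteq X^S$, some $m-1$ boxes on $S$ cover all but at most $Cc^n$ acts of $F$.*

The size of the ladder shows that $m-1$ cannot be lowered. The first step of the proof adapts a halving argument of Alon, Hanneke, Holzman and Moran (2021).

*Proof.* For $G\subseteq F$, call $G[r,v]=\{f\in G:f_r=v\}$ a *section* of $G$. Call $G$ *binary* if it is contained in a box on $S$.

*Step 1: a coarse cover.* Let $\Phi(G)$ count the pairs $(A,T)$ where $T\subseteq G|_A$ is a product of three-element sets. We allow $A=\emptyset$, so $\Phi(G)\ge1$ when $G\neq\emptyset$. Pattern P1 excludes $|A|\ge3$, so $\Phi(G)\le n^2m^6$. For distinct $v_1,v_2,v_3$,
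$$\Phi(G[r,v_1])+\Phi(G[r,v_2])+\Phi(G[r,v_3])\le2\Phi(G).$$
Indeed, a pair counted on the left has $r\notin A$ and is counted by $\Phi(G)$. If it is counted three times, it yields the further pair $(A\cup\{r\},T\times\{v_1,v_2,v_3\})$.

Form a box by choosing, in each state, two values whose sections have the largest $\Phi$. Every act of $G$ outside this box lies in a section with $\Phi\le\frac23\Phi(G)$. Repeat the construction in each nonempty section of this kind. The recursion has at most $nm$ branches at each node and depth $O(\log n)$, for fixed $m$. Hence $F$ can be partitioned into $2^{O(\log^2n)}$ binary parts.

*Step 2: cleaning and merging.* Put $k=2m$ and $\eta=1/(4m^2k2^k)$. We may assume $n\ge k$, by adjusting $C$. Call a set *large* if it has at least $2^{(1-\eta)n}$ acts.

As long as some part has a nonempty section that is not large, delete that section. Each part undergoes at most $2n$ deletions. At most $2^{(1-\eta)n+O(\log^2n)}$ acts are lost, which is $O(c^n)$ for $c=2^{1-\eta/2}$. Discard empty parts, and merge two parts whenever their union is binary. All nonempty sections remain large. It remains to show that at most $m-1$ parts survive.

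*Step 3: counting the parts.* Suppose that $m$ surviving parts can be chosen. For each two of them, the union takes three values in some state $r$. Each value gives a nonempty section of one of the two parts; call three such sections the *witnesses* of the pair. The chosen parts and all witnesses form at most $2m^2$ large binary sets.

Take $\lfloor n/k\rfloor$ disjoint events of size $k$. If a binary set fails to restrict to a box on $z$ of them, its size is at most $2^n(1-2^{-k})^z\le2^{n-z2^{-k}}$. For a large set, this gives $z\le\eta2^kn$. Since $2m^2\eta2^kn=n/(2k)<\lfloor n/k\rfloor$, there is an event $A$ of size $k$ on which all our sets restrict to boxes.

By Lemma 5, two parts restrict to the same box $Q$, and so do their witnesses. The witnesses are constant at $r$, so $r\notin A$. Thus $F|_{A\cup\{r\}}$ contains the product of $Q$ with three values, which realizes P1. ∎

### 4.4 THE ROLE OF THE NUMBER OF STATES

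Example 2 defeats the ladder only when $m$ is exponential in $n$. One might therefore expect Theorem 3 to hold as soon as $n$ is of order $\log m$. In fact a linear condition is needed. The construction lets otherwise separated groups overlap in one coordinate, a device also found in the increasing sequences of Loh (2015) and Gowers and Long (2021).

**Theorem 5.** *If $n\ge2$ and $m\ge(2\lceil\sqrt n\,\rceil-1)^2$, some quasi-transitive set has more than $\lambda(n,m)$ acts.*

*Proof.* Put $\alpha=\lceil\sqrt n\,\rceil$ and $q=2\alpha-1$, and first let $m=q^2$. Cut $X$ into $q$ consecutive bands of $q$ levels. Give the states distinct labels $(i_s,j_s)\in\{1,\dots,\alpha\}^2$. We build lower groups $P_1,\dots,P_\alpha$ and upper groups $R_1,\dots,R_\alpha$. In state $s$, the bands are assigned as follows:

- the $P_i$ with $i\ne i_s$ take the first $\alpha-1$ bands, in order of index;
- $P_{i_s}$ and $R_{j_s}$ share the middle band;
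- the $R_j$ with $j\ne j_s$ take the last $\alpha-1$ bands, in order of index.

Each group is a copy of the ladder on $q$ levels, shifted in each state into its band. Two groups share a band in at most one state, so they are disjoint. Their union $F$ has size
$$(q+1)\lambda(n,q)=(m-1)(2^n-1)+q+1>\lambda(n,m).$$

Suppose that $f\succ_pg\succ_ph\succ_pf$ in $F$. As $D_p(f,g)+D_p(g,h)>0$, some state has $f_s\ge g_s\ge h_s$. By rotation, each of the three acts is weakly best in some state and weakly worst in some state (this is the argument of Sen (1966)). Assume that at least two acts are in lower groups. There are five cases.

1. All three are in one group. This contradicts Proposition 1.
2. All three are lower, and exactly two share a group. The third compares identically with these two, so there is no cycle.
3. They are in three different lower groups. The act whose group has the largest index is never weakly worst.
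4. One act is upper, and the others are in different lower groups. The upper act is never weakly worst.
5. One act, say $f$, is upper, and $g,h$ share a lower group. Then $f$ exceeds both in all states except at most one, say $s$. So $h\succ_pf$ forces $h_s>f_s$ and $p(s)>1/2$. But then $f\succ_pg\succ_ph$ forces $f_s\ge h_s$.

The cases with at least two upper acts are the same, with the scale and the order of indices reversed. By Proposition 2, $F$ is quasi-transitive.

To pass from $m$ to $m+1$, add the rung $\{m,m+1\}^S$. This adds at least $2^n-1$ acts. No old act is strictly preferred to a new one, so no cycle is created. ∎

**Corollary 2.** *Let $n_0(m)$ be the least integer such that the ladder is a largest quasi-transitive set for all $n\ge n_0(m)$. As $m\to\infty$,*
$$\big(\tfrac14-o(1)\big)m\le n_0(m)\le\big(4+o(1)\big)m.$$

## 5 CONCLUSIONS

Restricting the feasible acts can make every probabilistic lifting rule consistent, but the cost is high. For a fixed scale, only about $(m-1)2^n$ of the $m^n$ acts can be kept. Any set of that order of size consists almost entirely of at most $m-1$ families of bets. When $n\ge8m$, the largest set is unique, and on it the lifting rule, qualitative dominance and expected utility all agree.

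The use of numerical probabilities is not essential. By Proposition 1, the ladder is compatible with every comparative probability. Theorems 1 and 3 therefore remain true if the axioms range over this wider class. It is essential, however, that beliefs be allowed to vary: a single probability with rapidly decreasing weights orders all of $X^S$ lexicographically.

Two questions remain open. The first is the exact constant in Corollary 2. The second is the maximum under FQ when $n\ge3$ and $n$ is too small for Theorem 3. Corollary 1 bounds it, and Theorem 5 shows that the ladder is no longer optimal once $m$ exceeds about $4n$.

## References

Alon, N., Hanneke, S., Holzman, R. and Moran, S. (2021). A theory of PAC learnability of partial concept classes. *Proc. FOCS*.

Daniely, A., Schapira, M. and Shahaf, G. (2015). Inapproximability of truthful mechanisms via generalizations of the VC dimension. *Proc. STOC*.

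Danilov, V., Karzanov, A. and Koshevoy, G. (2012). Condorcet domains of tiling type. *Discrete Applied Mathematics* 160.

Dubois, D., Fargier, H. and Perny, P. (2003). Qualitative decision theory with preference relations and comparative uncertainty: an axiomatic approach. *Artificial Intelligence* 148.

Dubois, D., Fargier, H. and Prade, H. (1997). Decision-making under ordinal preferences and comparative uncertainty. *Proc. UAI*.

Fargier, H. and Perny, P. (1999). Qualitative models for decision under uncertainty without the commensurability assumption. *Proc. UAI*; posted on arXiv in 2013.

Gowers, W. T. and Long, J. (2021). The length of an $s$-increasing sequence of $r$-tuples. *Combinatorics, Probability and Computing* 30.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association* 58.

Inada, K. (1964). A note on the simple majority decision rule. *Econometrica* 32.

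Inada, K. (1969). The simple majority decision rule. *Econometrica* 37.

Karpov, A., Markström, K., Riis, S. and Zhou, B. (2023). Bipartite peak-pit domains. arXiv:2308.02817.

Karpovsky, M. and Milman, V. (1978). Coordinate density of sets of vectors. *Discrete Mathematics* 24.

Loh, P.-S. (2015). Directed paths: from Ramsey to Ruzsa and Szemerédi. arXiv preprint.

Natarajan, B. K. (1989). On learning sets and functions. *Machine Learning* 4.

Pajor, A. (1985). *Sous-espaces $\ell_1^n$ des espaces de Banach*. Hermann.

Sen, A. K. (1966). A possibility theorem on majority decisions. *Econometrica* 34.

Sen, A. K. and Pattanaik, P. K. (1969). Necessary and sufficient conditions for rational choice under majority decision. *Journal of Economic Theory* 1.
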